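\documentclass[12pt,reqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}
\allowdisplaybreaks[1]

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\er}{\mathbf{r}}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Dimension-free uniform Wasserstein concentration bound\\
for linear predictors with log-concave inputs}
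\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We bound, uniformly in the parameter, the quadratic Wasserstein distance between the empirical and the true distribution of the score of a linear predictor.
For every log-concave input law with covariance $\Sigma$, the bound on the unit ball is a constant times $\sqrt{\tr(\Sigma)/n}$, plus $\sqrt{\|\Sigma\|/n}$ times a power of $\log n$.
It is optimal once the effective rank exceeds a fixed power of $\log n$; earlier dimension-free bounds for non-Gaussian inputs decay like $n^{-1/4}$.
If the log-concave inputs also have the concentration property, a corresponding bound holds on any bounded set in terms of its Gaussian width.
For log-concave class-conditional laws, we deduce relative deviation bounds for the logistic loss and all other square-root-Lipschitz losses at once, and a uniform bound for the classification error.
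The proof chains transport--entropy inequalities over partitions into slabs.

\medskip
\noindent\textbf{MSC2020 Subject Classification:} Primary 60E15; secondary 62G30, 62J12
\end{abstract}

\section{Introduction}

A linear predictor uses an input $X\in\R^{p}$ only through its score $\ip{X}{\theta}$.
For independent and identically distributed (i.i.d.) pairs $(X_{i},Y_{i})\in\R^{p}\times\{0,1\}$ and a loss $\varphi$, its empirical and population risks are
\begin{equation}
\Risk_{n}^{\varphi}(\theta):=\frac{1}{n}\sum_{i=1}^{n}\varphi(Y_{i},\ip{X_{i}}{\theta}),\qquad
\Risk^{\varphi}(\theta):=\E[\Risk_{n}^{\varphi}(\theta)].
\end{equation}
Logistic regression corresponds to $\varphi(y,t)=\log(1+e^{-(2y-1)t})$.

For this loss, and under a concentration assumption on the inputs, \citet{nak24} bounds $|\Risk_{n}^{\varphi}-\Risk^{\varphi}|$ on a fixed ball at the rate $\sqrt{\er/n}$, where $\er$ is the effective rank of the inputs.
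The dimension $p$ plays no role.
This controls one functional of the scores.
The classification accuracy, which the experiments of that paper report, is another such functional, and the variance is a third.
We ask whether the \emph{whole distribution} of the scores is estimated at this rate, uniformly in $\theta$.

Let $P^{\theta}$ be the law of $\ip{X}{\theta}$, let $P_{n}^{\theta}$ be the empirical law of $\ip{X_{1}}{\theta},\ldots,\ip{X_{n}}{\theta}$, and set
\begin{equation}
D_{n}(\theta):=W_{2}(P_{n}^{\theta},P^{\theta}),
\end{equation}
where $W_{2}$ is the quadratic Wasserstein distance.
The supremum of $D_{n}$ over the unit ball is known as the max-sliced $2$-Wasserstein distance.
The quadratic cost matters because it adapts to the size of the loss.
If $f'$ and $g$ are $1$-Lipschitz, an optimal coupling gives
\begin{equation}\label{eq:why}
\Big|\int f\,\diff(P_{n}^{\theta}-P^{\theta})\Big|\le\|f'\|_{L^{2}(P^{\theta})}D_{n}(\theta)+\frac{D_{n}(\theta)^{2}}{2},\qquad
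\big|\|g\|_{L^{2}(P_{n}^{\theta})}-\|g\|_{L^{2}(P^{\theta})}\big|\le D_{n}(\theta).
\end{equation}
Neither inequality holds with the distance $W_{1}$, which corresponds to Lipschitz losses.

Outside the Gaussian case, the bounds on $\sup_{\theta}D_{n}(\theta)$ that we know of are of two kinds.
Those of order $n^{-1/2}$, up to logarithms, grow polynomially with $p$ \citep{nietert22,bm25a}.
Those free of $p$ are of order $(\er/n)^{1/4}$, up to logarithms \citep{boe24a,boe24b}, and so do not even recover the rate for a single Lipschitz loss.

We close this gap for all log-concave inputs.
If $X$ is log-concave with covariance $\Sigma$, then with probability at least $1-\delta$,
\begin{equation}\label{eq:intro}
\sup_{\|\theta\|\le1}D_{n}(\theta)\le C\,\frac{\sqrt{\tr(\Sigma)}+\sqrt{\|\Sigma\|}\log^{c}(en/\delta)}{\sqrt{n}},
\end{equation}
where $C$ and $c$ are absolute constants.
The error of the sample mean, whose mean square is $\tr(\Sigma)/n$, is a lower bound for the left-hand side.
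Thus, once the effective rank exceeds a power of $\log n$, estimating all one-dimensional marginals in $W_{2}$ is only a constant factor harder than estimating the mean.
For log-concave inputs with the concentration property, we also treat arbitrary bounded parameter sets.

The proof starts from the trade-off between entropy and resolution behind the PAC-Bayes approach.
Perturbing $\theta$ by a Brownian motion at time $t$, as \citet{nak24} does, costs entropy of order $1/(tn)$ per observation and moves the scores by about $\sqrt{t\,\tr(\Sigma)}$.
Balancing these at a single $t$ leads to the fourth root.
We use all resolutions together, and arrange that the entropy spent at resolution $\eps$ moves mass only over distances of order $\eps$.

\subsection{Motivations}
The first motivation is to obtain bounds that improve when the risk is small.
For nearly separable data, an additive error $\|\theta\|\sqrt{\tr(\Sigma)/n}$ can be much larger than the risk itself.
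The second inequality of \eqref{eq:why} bounds the deviation of the \emph{square root} of the risk by that quantity.
It does so on one event for all losses, so the loss may be chosen after seeing the data.

The second motivation is to identify the intrinsic dimension of the problem.
For isotropic inputs, a single fine net of the ball gives the right order up to logarithms.
For anisotropic inputs it does not: at resolution $\eps$, the metric entropy of the ball can be as large as $\tr(\Sigma)/\eps^{2}$.
It was therefore unclear whether the effective rank governs distributions as it governs means and covariances.

\subsection{Literature review}
\subsubsection{Dimension-free bounds for empirical risks}
\citet{kl17} and \citet{zhi24} bound the error of the sample covariance by the effective rank; the latter covers log-concave laws and extends \citet{alpt10}.
\citet{nak24} treats the logistic risk, and \citet{nak25} studies the fluctuations of the uniform error for Lipschitz losses.
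Bounds on the square root of the risk are often called optimistic rates.
\citet{sst10} prove them for smooth losses without distributional assumptions, with logarithmic factors multiplying the complexity.
\citet{zhou22,zhou23} remove these factors, and obtain sharp constants, for Gaussian inputs by Gaussian comparison inequalities.

\subsubsection{Uniform convergence of marginals}
\citet{nwr22} and \citet{nietert22} give dimension-dependent bounds for projected Wasserstein distances under transport inequalities and under log-concavity, respectively.
For isotropic laws, \citet{bm25a} obtain the order $(p/n)^{1/4}$ under moment assumptions, and $\sqrt{p/n}$ up to a logarithmic factor under log-concavity.
The closest dimension-free results are those of \citet{boe24a,boe24b}: sharp bounds for $W_{1}$, and the fourth-root rate for $W_{2}$ and bounded inputs; see also \citet{hrw24}.
For general parameter sets, \citet{bm25b} treat Gaussian inputs through Talagrand's $\gamma_{1}$ functional, and \citet{bm26} bound the $W_{1}$ error by the Gaussian width.
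\citet{mz22} determine the $W_{2}$ radius of the one-dimensional projections of an isotropic Gaussian sample when $p$ is proportional to $n$.
Gaussian comparison is not available in our setting, and our contribution concerns non-Gaussian laws.

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $B[R]$ for the centred Euclidean ball of radius $R$, and $\er(\Sigma):=\tr(\Sigma)/\|\Sigma\|$.
For tensors, $\ip{\cdot}{\cdot}$ is the entrywise inner product and $\|\cdot\|_{F}$ is its norm.
The Gaussian width of a set $T$ is $w(T):=\E\sup_{\theta\in T}\ip{G}{\theta}$, where $G$ is a standard Gaussian vector.
For a random variable $\xi$ and an event $E$, let $\|\xi\|_{j}:=\E[|\xi|^{j}]^{1/j}$ and $\|\xi\|_{j|E}:=\E[|\xi|^{j}\mid E]^{1/j}$.
The distance $W_{2}(\nu,\mu)$ is the infimum of $\|\xi-\xi'\|_{2}$ over $\xi\sim\nu$ and $\xi'\sim\mu$, and $H(\nu\|\mu)$ is the Kullback--Leibler divergence.
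The letters $C$ and $c$ denote positive absolute constants, and $C$ may change from line to line.

\subsection{Paper outline}
We state the results in Section~\ref{sec:main} and discuss their scope in Section~\ref{sec:discussion}.
Section~\ref{sec:proof} derives them from three propositions, which are proved in the Appendix.

\section{Main results}\label{sec:main}

\subsection{Assumptions}
A random vector is \emph{log-concave} if it has a log-concave density on the affine hull of its support.
The next notion is used only in Theorem~\ref{thm:width}.
\citet{nak24} imposes it on the stacked sample, whereas we need it for one observation.

\begin{definition}
A random vector $Z$ has the \emph{concentration property with constant $K$} if every $1$-Lipschitz function $f$ is integrable and satisfies $\Pr(|f(Z)-\E f(Z)|\ge t)\le2e^{-t^{2}/K^{2}}$ for all $t>0$.
\end{definition}

\begin{assumption}\label{ass:1}
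$X_{1},\ldots,X_{n}$ are i.i.d.\ copies of a log-concave vector $X\in\R^{p}$ with covariance $\Sigma$.
\end{assumption}

\begin{assumption}\label{ass:2}
$(X_{1},Y_{1}),\ldots,(X_{n},Y_{n})$ are i.i.d.\ copies of $(X,Y)\in\R^{p}\times\{0,1\}$, where $X$ has covariance $\Sigma$, $b:=\min_{y}\Pr(Y=y)>0$, and the law of $X$ given $Y=y$ is log-concave for $y=0,1$.
\end{assumption}

\begin{remark}
The conditional laws are log-concave whenever $X$ is log-concave and both functions $x\mapsto\Pr(Y=y\mid X=x)$ are log-concave.
This includes the logistic and probit models with any coefficients and intercept, and noiseless labels given by a half-space.
Two Gaussian classes with different covariances also satisfy Assumption~\ref{ass:2}, although the logistic model is then misspecified.
\end{remark}

\subsection{Main theorems}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass:1}, for all $n\ge1$, $R\ge0$ and $\delta\in(0,1]$, with probability at least $1-\delta$,
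\begin{equation}\label{eq:main}
\sup_{\theta\in B[R]}D_{n}(\theta)\le CR\,\frac{\sqrt{\tr(\Sigma)}+\sqrt{\|\Sigma\|}\log^{c}(en/\delta)}{\sqrt{n}}.
\end{equation}
Moreover,
\begin{equation}\label{eq:twosided}
\frac{\tr(\Sigma)}{n}\le\E\Big[\sup_{\theta\in B[1]}D_{n}(\theta)^{2}\Big]\le C\,\frac{\tr(\Sigma)+\|\Sigma\|\log^{2c}(en)}{n}.
\end{equation}
\end{theorem}

The two sides of \eqref{eq:twosided} agree up to a constant for every log-concave law with $\er(\Sigma)\ge\log^{2c}(en)$.
No subgaussian assumption is made, and no relation between $p$ and $n$ is needed.

\begin{theorem}\label{thm:width}
Let Assumption~\ref{ass:1} hold with $X=AZ$, where $A$ is a matrix and $Z$ is log-concave and has the concentration property with constant $K$.
For every nonempty bounded $\Theta\subset\R^{p}$, $n\ge1$ and $\delta\in(0,1]$, with probability at least $1-\delta$,
\begin{equation}
\sup_{\theta\in\Theta}D_{n}(\theta)\le CK\,\frac{w(A^{\top}\Theta)+\sup_{\theta\in\Theta}\|A^{\top}\theta\|\log^{c}(en/\delta)}{\sqrt{n}}.
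\end{equation}
\end{theorem}

The first term cannot be improved in general.
Indeed, $D_{n}(\theta)$ is at least the difference of the two means, so $\E\sup_{\Theta}D_{n}\ge w(A^{\top}\Theta)/\sqrt{n}$ for standard Gaussian $Z$.

\subsection{Uniform bounds for risks and classification errors}
Under Assumption~\ref{ass:2}, define, with a sufficiently large $C$,
\begin{equation}
\gamma_{n}:=C\,\frac{\sqrt{\tr(\Sigma)}+\sqrt{\|\Sigma\|}\log^{c}(en/\delta)}{\sqrt{bn}},\qquad
\alpha_{n}:=\sqrt{\frac{\log(4/\delta)}{bn}}.
\end{equation}
Call a loss $\varphi\ge0$ \emph{square-root-Lipschitz} if $\sqrt{\varphi(y,\cdot)}$ is $1$-Lipschitz for $y=0,1$.
The square loss and the squared hinge loss are examples.
So is the logistic loss, because $|\partial_{t}\varphi|\le\min\{1,\varphi\}\le\sqrt{\varphi}$.
Let $\err_{n}(\theta)$ and $\err(\theta)$ be the training and test error rates of the classifier $1\{\ip{x}{\theta}\ge0\}$, and put $s(\theta)^{2}:=\min_{y}\Var(\ip{X}{\theta}\mid Y=y)$.

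\begin{corollary}\label{cor:risk}
Under Assumption~\ref{ass:2}, with probability at least $1-\delta$, for all $\theta\in\R^{p}$ and all square-root-Lipschitz losses $\varphi$,
\begin{equation}\label{eq:sqrt}
\Big|\sqrt{\Risk_{n}^{\varphi}(\theta)}-\sqrt{\Risk^{\varphi}(\theta)}\Big|\le\gamma_{n}\|\theta\|+\alpha_{n}\sqrt{\Risk^{\varphi}(\theta)},
\end{equation}
and for all $\theta$ with $s(\theta)>0$,
\begin{equation}\label{eq:err}
|\err_{n}(\theta)-\err(\theta)|\le\Big(\frac{3\gamma_{n}^{2}\|\theta\|^{2}}{s(\theta)^{2}}\Big)^{1/3}+\alpha_{n}.
\end{equation}
\end{corollary}

\subsection{Idea of the proof}
Suppose that the inputs are whitened.
Generic chaining approximates $\theta$, within distance $\eps_{k}$, by a vector $a_{k}$ from a set of about $\exp(2^{k})$ points, with $\sum_{k}2^{k/2}\eps_{k}$ of the order of the Gaussian width.
Cut the space into slabs on which $\ip{\cdot}{a_{k}}$ varies by at most $\eps_{k}$.
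Replace each observation by a fresh draw from the population, conditioned to lie in the same slab, and let $\nu_{k}$ be the resulting law of the score.
The laws $\nu_{k}$ lead from $P^{\theta}$ to $P_{n}^{\theta}$.

Consecutive laws are linked by reweighting within slabs.
A union bound shows that the reweighting has entropy of order $2^{k}/n$.
Within a slab, the score is log-concave.
If it is also subgaussian at scale $\eps_{k}$, a transport--entropy inequality gives
\begin{equation}\label{eq:idea}
W_{2}(\nu_{k},\nu_{k+1})\le C(\eps_{k}+\eps_{k+1})\sqrt{2^{k}/n},
\end{equation}
and summing over $k$ proves the result.

For the usual approximations, the subgaussian property can fail: the residual $\theta-a_{k}$ may have an exponential marginal, or a large variance on some slabs.
Either failure shows up as a large value of a tensor of controlled Frobenius norm at the residual.
The residual is then correlated with a vector from a short list, and we move $a_{k}$ along that vector.
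This procedure stops before it adds appreciable entropy.
Finally, the few observations in very unlikely cells are taken out of the chain and transported directly.

\begin{remark}
Multiscale partitions in matching problems go back to \citet{akt84}, and conditional use of transport inequalities is familiar from their tensorization \citep{tal96}.
\citet{ab07} combine relative entropy with chaining.
Our correction of $a_{k}$ is an energy-increment argument in the manner of \citet{fk99}.
The tensor bounds iterate the Poincar\'{e} inequality, as in \citet{aw15} and \citet{ll22}.
\end{remark}

\section{Discussions}\label{sec:discussion}
We first return to constrained logistic regression.
Let Assumption~\ref{ass:2} hold with $\alpha_{n}\le1/2$, let $\hat{\theta}$ minimize $\Risk_{n}^{\varphi}$ on $B[R]$, and let $\Risk^{*}$ be the minimum of $\Risk^{\varphi}$ on $B[R]$.
Two applications of \eqref{eq:sqrt} give
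\begin{equation}
\sqrt{\Risk^{\varphi}(\hat{\theta})}\le(1+4\alpha_{n})\sqrt{\Risk^{*}}+4R\gamma_{n}.
\end{equation}
When $\Risk^{*}\le R^{2}\gamma_{n}^{2}$, the risk is of order $R^{2}\gamma_{n}^{2}$, whereas an additive uniform bound gives only $R\gamma_{n}$.
The estimate \eqref{eq:err} concerns the gap between training and test accuracy.
The experiments of \citet{nak24} find this gap small for a small effective rank, although $p>n$.
For balanced classes, \eqref{eq:err} shows that the gap vanishes with $\er(\Sigma)/n$, uniformly over the directions for which $s(\theta)^{2}$ is comparable to $\|\Sigma\|\|\theta\|^{2}$.

With the squared hinge loss, \eqref{eq:sqrt} gives $\err(\theta)\le4\gamma_{n}^{2}\|\theta\|^{2}$ for every $\theta$ that separates the sample with margin one.
In distribution-free bounds of this kind, a logarithmic factor in the leading term is unavoidable \citep{gkl20}.
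For centred inputs, the choice $g(t)=t$ in \eqref{eq:why} recovers the covariance estimation rate $\|\Sigma\|(\sqrt{\er(\Sigma)/n}+\er(\Sigma)/n)$ when $\er(\Sigma)\ge\log^{2c}(en/\delta)$.

Our assumptions and those of \citet{nak24} are not comparable.
Theorem~\ref{thm:main} allows exponential tails, but it needs log-concavity, and Corollary~\ref{cor:risk} does not allow arbitrary labels.
Some condition excluding gaps in the distribution is necessary: for $X$ uniform on $\{\pm1\}$, the distance $D_{n}(1)$ is of order $n^{-1/4}$.
An unbounded remainder is necessary as well, since $\E[D_{n}(1)^{2}]$ is of order $(\log n)/n$ for the two-sided exponential law \citep{bl19}.
Our proof gives the large value $c=62$, which we have not optimized, so the results describe rates rather than usable confidence bounds.
The optimal remainder and the optimal leading constant remain open.

\section{Proofs of the main results}\label{sec:proof}

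\subsection{Preliminary results}

\subsubsection{Known facts}
\begin{itemize}
\item[(F1)] Log-concavity is preserved by affine maps, products, and conditioning on convex sets.
A centred real log-concave $\xi$ satisfies $\|\xi\|_{j}\le Cj\|\xi\|_{2}$ and $\Pr(|\xi|>Ct\|\xi\|_{2})\le e^{-t}$ for $j,t\ge1$, and its density is at most $1/\|\xi\|_{2}$ \citep{bor74,lv07}.
\item[(F2)] If $\xi\sim\mu$ is real and log-concave with $\|\xi\|_{j}\le\sigma\sqrt{j}$ for all integers $j\ge1$, then $W_{2}(\nu,\mu)^{2}\le C\sigma^{2}H(\nu\|\mu)$ for every $\nu$.
This combines the logarithmic Sobolev inequality of \citet{bob99} with the theorem of \citet{ov00}; see also \citet{bgl01}.
\item[(F3)] A log-concave $Z\in\R^{d}$ satisfies the Poincar\'{e} inequality $\Var f(Z)\le C_{P}\E\|\nabla f(Z)\|^{2}$ with $C_{P}\le C\log(ed)$ if it has identity covariance \citep{kla23}, and with $C_{P}\le C$ if it has the concentration property with constant $1$ \citep{mil09}.
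\item[(F4)] Let $Z_{1},\ldots,Z_{n}\in\R^{d}$ be i.i.d., centred and log-concave with identity covariance, and let $n\le e^{\sqrt{d}}$.
With probability at least $1-e^{-\sqrt{d}/C}$, all unit vectors $u$ and nonempty $S\subset\{1,\ldots,n\}$ satisfy
$(\sum_{i\in S}\ip{Z_{i}}{u}^{2})^{1/2}\le C(\sqrt{d}+\sqrt{|S|}\log(2n/|S|))$ \citep[Theorem 3.6]{alpt10}.
\item[(F5)] For bounded $T\subset\R^{d}$, there are maps $\pi_{k}:T\to T$, $k\ge0$, taking at most $2^{2^{k}}$ values, such that $\sum_{k}2^{k/2}\|\theta-\pi_{k}(\theta)\|\le Cw(T)$ for all $\theta\in T$.
This is the majorizing measure theorem \citep{tal14}.
\item[(F6)] The empirical law $\hat{Q}$ of $N$ independent draws from a law $Q$ on $J$ points satisfies $\Pr(NH(\hat{Q}\|Q)\ge x)\le(N+1)^{J}e^{-x}$ \citep[Theorem 11.2.1]{ct06}.
\end{itemize}

\subsubsection{A transport inequality under finitely many moment bounds}

\begin{proposition}\label{prop:transport}
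Let $q\ge1$ be an integer, and let $\xi\sim\mu$ be real and log-concave.
Suppose that $\|\xi-x_{0}\|_{j}\le\sigma\sqrt{j}$ for some $x_{0}\in\R$ and $j=1,\ldots,4q$.
Then every probability measure $\nu$ with $\diff\nu/\diff\mu\le e^{q}$ satisfies
\begin{equation}
W_{2}(\nu,\mu)^{2}\le C\sigma^{2}\big(H(\nu\|\mu)+e^{-q}\big).
\end{equation}
\end{proposition}

\subsubsection{Approximations with subgaussian residuals}\label{sec:setting}
The function $D_{n}$ is positively homogeneous, and it does not change when $X$ is translated.
We exclude the trivial cases $\Sigma=0$ and $A^{\top}\Theta=\{0\}$.
After an affine change of variables and a rescaling, Theorems~\ref{thm:main} and~\ref{thm:width} concern i.i.d.\ copies $Z_{1},\ldots,Z_{n}$ of a centred log-concave vector $Z\in\R^{p}$ with law $P$, and a set $T\subset B[1]$, in the following two cases respectively.
\begin{itemize}
\item[(I)] $Z$ has identity covariance, $T=\{\theta;\sum_{j}\theta_{j}^{2}/\lambda_{j}\le1\}$ with $1=\lambda_{1}\ge\cdots\ge\lambda_{p}>0$, and $w:=(\sum_{j}\lambda_{j})^{1/2}\ge w(T)$.
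\item[(II)] $Z$ has the concentration property with constant $1$, and $w:=w(T)$.
\end{itemize}
In both cases, $\|\ip{Z}{u}\|_{2}\le C\|u\|$.
We now define $P^{\theta}$, $P_{n}^{\theta}$ and $D_{n}$ with $Z$ in place of $X$.
Put
\begin{equation}
L:=\log(en/\delta),\quad q:=\lceil C_{0}L^{2}\rceil,\quad m_{k}:=2^{k},\quad k_{0}:=\lceil60\log_{2}q\rceil,\quad k_{1}:=k_{0}+\lceil2L\rceil.
\end{equation}
Here $C_{0}\ge16$ is a sufficiently large absolute constant; the constants $C$ in the three propositions and their proofs do not depend on it.
We have
\begin{equation}\label{eq:sizes}
m_{k_{0}}\ge q^{60},\qquad m_{k_{1}}\ge qn,\qquad k_{1}-k_{0}\le q,\qquad\log(nm_{k_{1}})\le C\sqrt{q}.
\end{equation}

Take the maps $\pi_{k}=\pi_{k}(\theta)$ of (F5).
In Case (I), replace $\pi_{k}$ by its projection on the first $m_{k}$ coordinates.
The bound $\sum_{k}\sqrt{m_{k}}\|\theta-\pi_{k}\|\le Cw$ survives this change.
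Indeed, if $\theta^{(j)}$ is the block of coordinates with indices in $(m_{j},m_{j+1}]$, the sum increases by at most
\begin{equation*}
\sum_{k\ge0}\sqrt{m_{k}}\sum_{j\ge k}\|\theta^{(j)}\|\le4\sum_{j\ge0}\sqrt{m_{j}}\|\theta^{(j)}\|\le4\Big(\sum_{j:m_{j}\le p}m_{j}\lambda_{m_{j}}\Big)^{1/2}\le4\sqrt{2}\,w.
\end{equation*}
In both cases, redefine $\pi_{k_{0}}:=0$ and set $\eps_{k_{0}}:=q$.
For $k_{0}<k\le k_{1}$, let $\eps_{k}=\eps_{k}(\theta)$ be the smallest number in $\{2^{l};l\in\mathbb{Z}\}$ such that
\begin{equation}\label{eq:eps}
\eps_{k}\ge\|\theta-\pi_{k}\|+\frac{q^{2}+w/q}{\sqrt{m_{k}}}.
\end{equation}
Since $\|\theta-\pi_{k}\|\le2$, it takes at most $m_{k}$ values on $T$.
With $\Gamma:=w+q^{31}$, every $\theta\in T$ satisfies
\begin{equation}\label{eq:sum}
\sum_{k=k_{0}}^{k_{1}}\sqrt{m_{k}}\,\eps_{k}+\sum_{k\ge k_{0}}\sqrt{m_{k}}\,\|\pi_{k+1}-\pi_{k}\|\le C\Gamma.
\end{equation}

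The \emph{slabs} of a pair $(a,\eps)$ are the nonempty sets $\{z;l\eps\le\ip{z}{a}<(l+1)\eps\}$ with $l\in\mathbb{Z}$.
For $a=0$, the only slab is $\R^{p}$.
A set $E$ is \emph{heavy} if $P(E)\ge e^{-q}$; we identify $E$ with the event $\{Z\in E\}$.

\begin{proposition}\label{prop:regular}
For $k_{0}\le k\le k_{1}$, there are deterministic maps $a_{k}:T\to\R^{p}$, with $a_{k_{0}}=0$, that have the following properties.
\begin{itemize}
\item[(a)] $\|a_{k}-\pi_{k}\|\le2\eps_{k}$, and the triple $(\pi_{k},\eps_{k},a_{k})$ takes at most $e^{3m_{k}}$ values on $T$.
\item[(b)] For every heavy slab $E$ of $(a_{k},\eps_{k})$ and $j=1,\ldots,4q$, we have $\|\ip{Z}{\theta-a_{k}}\|_{j|E}\le C\eps_{k}\sqrt{j}$.
\item[(c)] $a_{k}-\pi_{k}=2\eps_{k}(v'+v'')$, where $v'$ and $v''$ are functions of the triple, $v'$ takes at most $e^{m_{k}/q}$ values, $\|v'\|\le2$, and $\|\ip{Z}{v''}\|_{q}\le C\sqrt{q}$.
\end{itemize}
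\end{proposition}

\subsubsection{Uniform estimates for the sample}
For $\theta\in T$, let $E_{k}(z)$ be the slab of $(a_{k},\eps_{k})$ that contains $z$; we call it a slab of level $k$.
Let $\tau_{i}=\tau_{i}(\theta)$ be the first $k\in\{k_{0},\ldots,k_{1}-1\}$ such that
\begin{equation}\label{eq:stop}
E_{k}(Z_{i})\cap E_{k+1}(Z_{i})\text{ is not heavy}\quad\text{or}\quad|\ip{Z_{i}}{a_{k+1}-\pi_{k+1}}|>C_{1}\eps_{k+1}\sqrt{q},
\end{equation}
where $C_{1}$ is a sufficiently large absolute constant.
If there is no such $k$, let $\tau_{i}:=k_{1}$.
For $k\ge k_{0}$, put $S_{k}:=\{i;\tau_{i}\le k\}$.

\begin{proposition}\label{prop:sample}
With probability at least $1-\delta$, the following hold for all $\theta\in T$.
\begin{itemize}
\item[(i)] $|S_{k}|\le Cm_{k}/q$ for all $k\ge k_{0}$.
\item[(ii)] Let $k_{0}\le k<k_{1}$. For slabs $E$ and $F$ of levels $k$ and $k+1$, let $N_{EF}:=|\{i\notin S_{k};Z_{i}\in E\cap F\}|$, and let $N:=n-|S_{k}|$. Then, omitting the terms with $N_{EF}=0$,
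\begin{equation}\label{eq:entropy}
\sum_{E,F}N_{EF}\log\frac{N_{EF}}{NP(E\cap F)}\le Cm_{k}.
\end{equation}
\item[(iii)] $\sum_{i\in S_{k}}\ip{Z_{i}}{\pi_{k+1}-\pi_{k}}^{2}\le Cm_{k}\|\pi_{k+1}-\pi_{k}\|^{2}$ for all $k\ge k_{0}$.
\end{itemize}
\end{proposition}

\subsection{Proofs of Theorems \ref{thm:main} and \ref{thm:width}}

\begin{proof}
Fix a realization $z_{1},\ldots,z_{n}$ of the sample in the event of Proposition~\ref{prop:sample}, and fix $\theta\in T$.
Write $\mu_{E}$ for the law of $\ip{Z}{\theta}$ given $Z\in E$, and define
\begin{equation}
\nu_{k}:=\frac{1}{n}\sum_{i=1}^{n}\mu_{E_{k\wedge\tau_{i}}(z_{i})},\qquad k_{0}\le k\le k_{1}.
\end{equation}
All slabs in this formula are heavy by the definition of $\tau_{i}$, and $\nu_{k_{0}}=P^{\theta}$.
We repeatedly use the joint convexity of $W_{2}^{2}$ under mixtures.

(Step 1) We prove \eqref{eq:idea} for $k_{0}\le k<k_{1}$.
The indices in $S_{k}$ contribute the same terms to $\nu_{k}$ and $\nu_{k+1}$.
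Consider the intermediate law
\begin{equation*}
\tilde{\nu}_{k}:=\frac{1}{n}\sum_{i\in S_{k}}\mu_{E_{\tau_{i}}(z_{i})}+\frac{1}{n}\sum_{E,F}N_{EF}\,\mu_{E\cap F}.
\end{equation*}
Let $E$ be a slab of level $k$ with $N_{E}:=\sum_{F}N_{EF}>0$.
Every cell $E\cap F$ with $N_{EF}>0$ is heavy, and hence so is $E$.
The measure $\sum_{F}(N_{EF}/N_{E})P(\cdot\mid E\cap F)$ has a density with respect to $P(\cdot\mid E)$, whose value on such a cell is
\begin{equation*}
\frac{N_{EF}P(E)}{N_{E}P(E\cap F)}\le e^{q}.
\end{equation*}
Its image under $\ip{\cdot}{\theta}$ is $\tilde{\mu}_{E}:=\sum_{F}(N_{EF}/N_{E})\mu_{E\cap F}$.
Taking images preserves the bound on the density and does not increase relative entropy.
Therefore $\diff\tilde{\mu}_{E}/\diff\mu_{E}\le e^{q}$ and
\begin{equation}\label{eq:chainrule}
\sum_{E}N_{E}H(\tilde{\mu}_{E}\|\mu_{E})\le\sum_{E,F}N_{EF}\log\frac{N_{EF}}{NP(E\cap F)}-\sum_{E}N_{E}\log\frac{N_{E}}{NP(E)}\le Cm_{k}.
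\end{equation}
Here we used \eqref{eq:entropy} and the nonnegativity of the subtracted sum.

As $E$ is convex, $\mu_{E}$ is log-concave.
On $E$, the value $\ip{Z}{a_{k}}$ is within $\eps_{k}$ of a constant $x_{0}$.
Proposition~\ref{prop:regular}-(b) thus gives $\|\ip{Z}{\theta}-x_{0}\|_{j|E}\le C\eps_{k}\sqrt{j}$ for $j\le4q$.
By Proposition~\ref{prop:transport}, \eqref{eq:chainrule} and $e^{-q}\le1/n$,
\begin{equation*}
W_{2}(\nu_{k},\tilde{\nu}_{k})^{2}\le\sum_{E}\frac{N_{E}}{n}W_{2}(\mu_{E},\tilde{\mu}_{E})^{2}\le\frac{C\eps_{k}^{2}m_{k}}{n}.
\end{equation*}
Grouping the cells by $F$ instead of $E$ gives, in the same way, $W_{2}(\nu_{k+1},\tilde{\nu}_{k})^{2}\le C\eps_{k+1}^{2}m_{k}/n$.
The triangle inequality and \eqref{eq:sum} yield
\begin{equation}\label{eq:step1}
W_{2}(P^{\theta},\nu_{k_{1}})\le C\Gamma/\sqrt{n}.
\end{equation}

(Step 2) We compare $\nu_{k_{1}}$ with $P_{n}^{\theta}$.
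Fix $i$, and put $k=\tau_{i}$ and $E=E_{k}(z_{i})$.
We have
\begin{equation*}
\ip{Z-z_{i}}{\theta}=\ip{Z}{\theta-a_{k}}+\ip{Z-z_{i}}{a_{k}}+\ip{z_{i}}{a_{k}-\pi_{k}}-\ip{z_{i}}{\theta-\pi_{k}}.
\end{equation*}
Given $Z\in E$, the first term has $L^{2}$ norm at most $C\eps_{k}$, and the second is at most $\eps_{k}$ in absolute value.
The third vanishes if $k=k_{0}$.
Otherwise it is at most $C_{1}\eps_{k}\sqrt{q}$ in absolute value, because \eqref{eq:stop} fails at $k-1$.
Hence
\begin{equation}\label{eq:step2}
\sqrt{n}\,W_{2}(\nu_{k_{1}},P_{n}^{\theta})\le C\Big(\sum_{i=1}^{n}q\eps_{\tau_{i}}^{2}\Big)^{1/2}+\Big(\sum_{i=1}^{n}\ip{z_{i}}{\theta-\pi_{\tau_{i}}}^{2}\Big)^{1/2}.
\end{equation}
By Proposition~\ref{prop:sample}-(i), the first sum is at most $\sum_{k=k_{0}}^{k_{1}}q|S_{k}|\eps_{k}^{2}\le C\Gamma^{2}$.
Since $\pi_{k}\to\theta$,
\begin{equation*}
\ip{z_{i}}{\theta-\pi_{\tau_{i}}}=\sum_{k\ge k_{0}}1\{i\in S_{k}\}\ip{z_{i}}{\pi_{k+1}-\pi_{k}}.
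\end{equation*}
The triangle inequality in $\R^{n}$, Proposition~\ref{prop:sample}-(iii) and \eqref{eq:sum} bound the last term of \eqref{eq:step2} by $C\Gamma$.

(Step 3) By \eqref{eq:step1} and \eqref{eq:step2}, $\sup_{T}D_{n}\le C(w+q^{31})/\sqrt{n}$ with probability at least $1-\delta$.
As $q^{31}$ is at most an absolute constant times $L^{62}$, undoing the normalization gives \eqref{eq:main} and Theorem~\ref{thm:width}.
Integrating the square of \eqref{eq:main} over $\delta\in(0,1]$ gives the upper bound in \eqref{eq:twosided}.
Finally, $\sup_{B[1]}D_{n}\ge\|n^{-1}\sum_{i}X_{i}-\E X\|$, and the right-hand side has second moment $\tr(\Sigma)/n$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:risk}}

\begin{proof}
Let $b_{y}:=\Pr(Y=y)$, and let $\hat{b}_{y}$ be the empirical frequency of the label $y$.
Let $D_{y}(\theta)$ be the $W_{2}$ distance between the empirical and the true law of the score in class $y$, or zero if the class is empty.
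The covariance matrix of each class is at most $\Sigma/b$.
Condition on the labels and apply Theorem~\ref{thm:main} to each nonempty class, with $\delta/4$ in place of $\delta$.
By homogeneity, with probability at least $1-\delta/2$,
\begin{equation}\label{eq:classes}
\sum_{y}\hat{b}_{y}D_{y}(\theta)^{2}\le\gamma_{n}^{2}\|\theta\|^{2}\quad\text{for all }\theta.
\end{equation}
By Chernoff's bound, with probability at least $1-\delta/2$, the divergence of $(\hat{b}_{y})$ from $(b_{y})$ is at most $\log(4/\delta)/n$.
This divergence dominates both $(\hat{b}_{y}^{1/2}-b_{y}^{1/2})^{2}$ and $(\hat{b}_{y}-b_{y})^{2}$.
Hence $|\hat{b}_{y}^{1/2}-b_{y}^{1/2}|\le\alpha_{n}b_{y}^{1/2}$ and $|\hat{b}_{y}-b_{y}|\le\alpha_{n}$.

Let $\hat{r}_{y}^{2}$ and $r_{y}^{2}$ be the empirical and population risks within class $y$.
By \eqref{eq:why}, $|\hat{r}_{y}-r_{y}|\le D_{y}(\theta)$ for a nonempty class, so
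\begin{equation*}
|\hat{b}_{y}^{1/2}\hat{r}_{y}-b_{y}^{1/2}r_{y}|\le\hat{b}_{y}^{1/2}D_{y}(\theta)+\alpha_{n}b_{y}^{1/2}r_{y}.
\end{equation*}
Taking Euclidean norms over $y$ proves \eqref{eq:sqrt}.

The true score density in each class is at most $1/s(\theta)$ by (F1).
Suppose that the empirical and true distribution functions differ by $\Delta$ at some point.
On the interval between these two values, the quantile functions differ by at least $s(\theta)t$ at distance $t$ from the true value.
Since $W_{2}$ is the $L^{2}$ distance between quantile functions, $D_{y}(\theta)^{2}\ge s(\theta)^{2}\Delta^{3}/3$.
Consequently,
\begin{equation*}
|\err_{n}(\theta)-\err(\theta)|\le\sum_{y}\hat{b}_{y}\big(3D_{y}(\theta)^{2}/s(\theta)^{2}\big)^{1/3}+|\hat{b}_{1}-b_{1}|.
\end{equation*}
Jensen's inequality and \eqref{eq:classes} give \eqref{eq:err}.
\end{proof}

\appendix
\section{On the Appell polynomials}
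In this section, $q\ge16$ is an integer, and $Z\in\R^{d}$ is centred and log-concave with Poincar\'{e} constant $C_{P}\le q$.
Define symmetric tensors $A_{j}(z)$ and $\kappa_{j}$ of order $j$ by the Taylor expansions at $u=0$
\begin{equation}\label{eq:appell}
\frac{e^{\ip{z}{u}}}{\E e^{\ip{Z}{u}}}=\sum_{j\ge0}\ip{A_{j}(z)}{u^{\otimes j}},\qquad
\log\E e^{\ip{Z}{u}}=\sum_{j\ge2}\ip{\kappa_{j}}{u^{\otimes j}}.
\end{equation}
The entries of $A_{j}$ are polynomials in $z$; for Gaussian $Z$ they are multiples of Hermite polynomials.
For an event $E$, put $M_{j}(E):=\E[A_{j}(Z)\mid E]$.

\begin{lemma}\label{lem:norms}
If $\Pr(E)\ge e^{-q}$, then $\|M_{j}(E)\|_{F}\le q^{3j}$ for $j\ge1$.
If $Z$ has identity covariance, then $\|\kappa_{j}\|_{F}\le\sqrt{d}\,q^{2j}$ for $j\ge2$.
\end{lemma}

\begin{proof}
Let $f$ be a polynomial and $t$ a median of $f(Z)$.
The function $g=\mathrm{sgn}(f-t)|f-t|^{q/2}$ has median zero, so $\E g^{2}\le2\Var g$.
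The Poincar\'{e} and H\"{o}lder inequalities give $\|f-t\|_{q}\le q\sqrt{C_{P}/2}\,\big\|\|\nabla f\|\big\|_{q}$.
Hence
\begin{equation}\label{eq:lq}
\|f-\E f\|_{q}\le2\|f-t\|_{q}\le q^{2}\,\big\|\|\nabla f\|\big\|_{q}.
\end{equation}
For a symmetric tensor $U$, let $U_{l}$ be the slice with first index $l$.
The tensors $u^{\otimes j}$ span the symmetric tensors, so \eqref{eq:appell} implies that $A_{0}=1$ and, for $j\ge1$,
\begin{equation*}
\E A_{j}(Z)=0,\qquad\partial_{l}\ip{A_{j}(z)}{U}=\ip{A_{j-1}(z)}{U_{l}}.
\end{equation*}
By \eqref{eq:lq} and Minkowski's inequality in $L^{q/2}$, we have $\|\ip{A_{j}(Z)}{U}\|_{q}^{2}\le q^{4}\sum_{l}\|\ip{A_{j-1}(Z)}{U_{l}}\|_{q}^{2}$.
Induction yields
\begin{equation}\label{eq:appellq}
\|\ip{A_{j}(Z)}{U}\|_{q}\le q^{2j}\|U\|_{F}.
\end{equation}
H\"{o}lder's inequality now gives $|\ip{M_{j}(E)}{U}|\le\Pr(E)^{-1/q}q^{2j}\|U\|_{F}\le eq^{2j}\|U\|_{F}$, which proves the first claim.
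Differentiating the second expansion of \eqref{eq:appell} in $u_{l}$ gives $j(\kappa_{j})_{l}=\E[Z^{(l)}A_{j-1}(Z)]$, where $Z^{(l)}$ is the $l$-th coordinate of $Z$.
By the Cauchy--Schwarz inequality and \eqref{eq:appellq}, this tensor has norm at most $q^{2(j-1)}$.
Summing the squares over $l$ proves the second claim.
\end{proof}

\begin{lemma}\label{lem:moments}
Let $\|u\|\le1$.
\begin{itemize}
\item[(i)] If $Z$ has identity covariance and $|\ip{\kappa_{j}}{u^{\otimes j}}|\le q^{-j}$ for $3\le j\le4q$, then $\|\ip{Z}{u}\|_{j}\le C\sqrt{j}$ for $1\le j\le4q$.
\item[(ii)] If $\|\ip{Z}{u}\|_{j}\le\sigma\sqrt{j}$ and $|\ip{M_{j}(E)}{u^{\otimes j}}|\le q^{-j}$ for $1\le j\le4q$, then $\|\ip{Z}{u}\|_{j|E}\le C(\sigma+1)\sqrt{j}$ for $1\le j\le4q$.
\end{itemize}
\end{lemma}

\begin{proof}
It suffices to consider even $j\le4q$.

(i) The number $\E\ip{Z}{u}^{j}/j!$ is the coefficient of $t^{j}$ in $\exp(\sum_{i=2}^{j}t^{i}\ip{\kappa_{i}}{u^{\otimes i}})$.
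It is at most the corresponding coefficient of $\exp(t^{2}/2+\sum_{i\ge3}(t/q)^{i})$, a series with nonnegative coefficients.
Evaluating that series at $t=\sqrt{j}\le q/2$ gives $\E\ip{Z}{u}^{j}\le j!\,j^{-j/2}e^{j/2+1}\le(C\sqrt{j})^{j}$.

(ii) Multiply the first expansion of \eqref{eq:appell} by $\E e^{\ip{Z}{u}}$ and compare the terms of degree $j$ in $u$.
This gives
\begin{equation*}
\E[\ip{Z}{u}^{j}\mid E]=\sum_{i=0}^{j}\frac{j!}{(j-i)!}\E[\ip{Z}{u}^{j-i}]\,\ip{M_{i}(E)}{u^{\otimes i}}\le\sum_{i=0}^{j}4^{i}(\sigma\sqrt{j})^{j-i}\le(4+\sigma\sqrt{j})^{j}.\qedhere
\end{equation*}
\end{proof}

\section{Proofs of the technical results}

\subsection{Proof of Proposition \ref{prop:transport}}

\begin{proof}
We may assume that $x_{0}=0$ and $\sigma=1$.
Put $h:=e\sqrt{4q}$ and $I:=[-h,h]$.
Then
\begin{equation*}
\int_{I^{c}}x^{2}\,\diff\mu\le h^{2}\int(x/h)^{4q}\,\diff\mu\le h^{2}e^{-4q},\qquad\int_{I^{c}}x^{2}\,\diff\nu\le h^{2}e^{-3q}.
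\end{equation*}
In particular, $\mu(I)\ge1/2$ and $\nu(I)\ge1/2$.
Let $\mu'$ and $\nu'$ be the two laws conditioned on $I$.
Moving only the mass outside $I$ shows that $W_{2}(\nu,\nu')^{2}\le\int_{I^{c}}(|x|+h)^{2}\,\diff\nu\le Ce^{-q}$, and likewise for $\mu$.
The law $\mu'$ is log-concave.
Its $L^{j}$ norm is at most $2\sqrt{j}$ for $j\le4q$, and at most $h\le e\sqrt{j}$ for $j>4q$.
Thus (F2) gives $W_{2}(\nu',\mu')^{2}\le CH(\nu'\|\mu')$.
The chain rule gives $\nu(I)H(\nu'\|\mu')\le H(\nu\|\mu)$, and the triangle inequality completes the proof.
\end{proof}

\subsection{Proof of Proposition \ref{prop:regular}}

\begin{lemma}\label{lem:list}
Let $M$ be a tensor of order $j\ge1$ with $\|M\|_{F}\le\Lambda^{j}$, and put $\eta:=1/(2\Lambda^{2})$.
There is a list of at most $4\Lambda^{2j}$ vectors in $B[1]$ such that every $u\in B[1]$ with $|\ip{M}{u^{\otimes j}}|>1$ satisfies $\ip{u}{\zeta}>\eta$ for some $\zeta$ in the list.
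\end{lemma}

\begin{proof}
Call such a vector $u$ bad.
Choose bad vectors $\zeta_{1},\zeta_{2},\ldots$, with $|\ip{\zeta_{i}}{\zeta_{l}}|\le\eta$ for $i\ne l$, for as long as possible.
After $N\ge1$ choices, suitable signs give
\begin{equation*}
N^{2}<\Big\langle M,\sum_{i=1}^{N}\pm\zeta_{i}^{\otimes j}\Big\rangle^{2}\le\Lambda^{2j}(N+N^{2}\eta^{j})\le\Lambda^{2j}N+\frac{N^{2}}{2}.
\end{equation*}
So the selection stops with $N<2\Lambda^{2j}$, and the vectors $\pm\zeta_{i}$ form the required list.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:regular}]
For $k=k_{0}$, take $v'=v''=0$; property (b) follows from (F1) because $\eps_{k_{0}}=q$.
Fix $k>k_{0}$, and write $m=m_{k}$ and $\eps=\eps_{k}$.
Let $d:=\min\{p,q^{4}m\}$ in Case (I) and $d:=p$ in Case (II).
Let $\Pi$ be the projection on the first $d$ coordinates, so that $\Pi\pi_{k}=\pi_{k}$.
By (F3) and \eqref{eq:sizes}, $\Pi Z$ has Poincar\'{e} constant at most $q$.
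We use the tensors of Appendix A for $\Pi Z$.

(Step 1) We construct $a_{k}$.
For $a\in\R^{d}$, let $\mathcal{M}(a,\eps)$ consist of the tensors $q^{j}M_{j}(E)$, where $E$ is a heavy slab of $(a,\eps)$ and $1\le j\le4q$.
In Case (I), include also $q^{j}\kappa_{j}$ for $3\le j\le4q$.
This family has at most $4q(e^{q}+1)$ members.
By Lemma~\ref{lem:norms}, and since $\sqrt{d}\le d^{j/6}$ for $j\ge3$, a member of order $j$ has norm at most $\Lambda^{j}$, where
\begin{equation*}
\Lambda:=q^{4}m^{1/6}.
\end{equation*}
Fix a list from Lemma~\ref{lem:list} for each such tensor.

Start from $a=\pi_{k}$ and $u=(\Pi\theta-\pi_{k})/\eps\in B[1]$.
As long as some $M\in\mathcal{M}(a,\eps)$ has $|\ip{M}{u^{\otimes j}}|>1$, take $\zeta$ from its list with $\ip{u}{\zeta}>\eta$, and update
\begin{equation*}
u\leftarrow u-\eta\zeta,\qquad a\leftarrow a+\eps\eta\zeta.
\end{equation*}
The family $\mathcal{M}(a,\eps)$ changes with $a$.
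However, each update preserves $a+\eps u=\Pi\theta$ and lowers $\|u\|^{2}$ by at least $\eta^{2}$.
The procedure therefore stops after at most $\eta^{-2}=4q^{16}m^{2/3}$ updates.
Let $a_{k}$ be the final $a$.
The initial and final $u$ lie in $B[1]$, so $\|a_{k}-\pi_{k}\|\le2\eps$.

(Step 2) We count the outcomes.
Given the current pair $(a,\eps)$, the number of possible moves, including stopping, is at most $1+16q(e^{q}+1)\Lambda^{8q}\le e^{q^{2}}$, because $\log\Lambda\le C\sqrt{q}$ by \eqref{eq:sizes}.
Given $(\pi_{k},\eps)$, the number of possible values of $a_{k}$ is thus at most
\begin{equation}\label{eq:count}
\exp(4q^{18}m^{2/3})\le e^{m/q},
\end{equation}
where we used $m\ge q^{60}$.
The pair $(\pi_{k},\eps)$ takes at most $m2^{m}$ values, and (a) follows.

(Step 3) We prove (b).
The final $u$ satisfies $\|\ip{Z}{u}\|_{j}\le C\sqrt{j}$ for $j\le4q$.
This follows from Lemma~\ref{lem:moments}-(i) in Case (I), and from the concentration property in Case (II).
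Lemma~\ref{lem:moments}-(ii) then gives $\|\ip{Z}{u}\|_{j|E}\le C\sqrt{j}$ for each heavy slab $E$ of $(a_{k},\eps)$.
Now $\theta-a_{k}=\eps u+(\theta-\Pi\theta)$.
The last term vanishes unless we are in Case (I) with $d=q^{4}m<p$.
In that case, \eqref{eq:eps} gives $\|\theta-\Pi\theta\|\le\sqrt{\lambda_{d+1}}\le w/\sqrt{d}\le\eps/q$, and by (F1),
\begin{equation*}
\|\ip{Z}{\theta-\Pi\theta}\|_{j|E}\le P(E)^{-1/(4q)}\|\ip{Z}{\theta-\Pi\theta}\|_{4q}\le C\eps.
\end{equation*}

(Step 4) We prove (c).
Put $v:=(a_{k}-\pi_{k})/(2\eps)\in B[1]$.
In Case (II), take $v'=0$ and $v''=v$.
In Case (I), run the updates of Step 1 from $u=v$, using only the tensors $q^{j}\kappa_{j}$ and a fixed rule for the choices.
Let $v''$ be the final $u$, and put $v':=v-v''$.
Lemma~\ref{lem:moments}-(i) applies to $v''$.
The vector $v'$ is a sum of at most $\eta^{-2}$ terms $\eta\zeta$, taken from lists that depend only on $k$.
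The count \eqref{eq:count} therefore bounds the total number of its values.
\end{proof}

\subsection{Proof of Proposition \ref{prop:sample}}

\begin{proof}
For $k_{0}\le k<k_{1}$, condition \eqref{eq:stop} depends on $\theta$ only through the triples of levels $k$ and $k+1$.
There are at most $e^{9m_{k}}$ such pairs of triples.
By (F1), $|\ip{Z}{a_{k}}|\le Cq\|a_{k}\|$ except with probability $e^{-2q}$.
Call a slab \emph{central} if it meets this region; every heavy slab is central.
Since $\|a_{k}\|\le1+2\eps_{k}$ and $\eps_{k}\ge q^{2}/\sqrt{m_{k}}$, the number of central slabs of level $k$ is at most $Cq(1+1/\eps_{k})\le C\sqrt{m_{k}}/q$.
Hence at most $Cm_{k}/q^{2}$ cells $E\cap F$ are formed by central slabs of levels $k$ and $k+1$.

(Step 1) We prove (i).
A fixed set of probability $t$ contains $s$ or more observations with probability at most $(nt)^{s}$.
For a fixed pair of triples, consider the union of all cells that are not heavy and of the set $\{z;|\ip{z}{v''}|>C\sqrt{q}\}$, where $v''$ belongs to level $k+1$.
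By the count above, Proposition~\ref{prop:regular}-(c), Markov's inequality and \eqref{eq:sizes}, its probability is at most
\begin{equation*}
(Cm_{k}/q^{2}+3)e^{-q}\le e^{-q/2}/n.
\end{equation*}
Except with probability $e^{9m_{k}}e^{-10m_{k}}=e^{-m_{k}}$, each of these unions contains fewer than $\lceil20m_{k}/q\rceil$ observations.

For each value of $v'$ at level $k+1$, (F1) gives $\Pr(|\ip{Z}{v'}|>C\sqrt{q})\le e^{-\sqrt{q}}\le e^{-2}/n$.
There are at most $e^{m_{k+1}/q}$ values.
Except with probability $e^{-m_{k+1}/q}$, each of the corresponding sets contains fewer than $\lceil m_{k+1}/q\rceil$ observations.

If $C_{1}$ is large enough, at most $Cm_{k}/q$ indices therefore satisfy \eqref{eq:stop} at level $k$, for every $\theta$.
Summing over the levels up to $k$ proves (i) for $k<k_{1}$.
For $k\ge k_{1}$, it follows from $n\le m_{k}/q$.
Let $C_{2}$ be the constant obtained in (i).

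(Step 2) We prove (ii).
The number of sets $S\subset\{1,\ldots,n\}$ with $|S|\le C_{2}m_{k}/q$ is at most $(n+1)^{C_{2}m_{k}/q}\le e^{C_{2}m_{k}}$.
Fix such a set and a pair of triples.
Partition $\R^{p}$ into the heavy cells and one remaining class; there are $J\le Cm_{k}/q^{2}$ classes, so $(n+1)^{J}\le e^{Cm_{k}}$.
Apply (F6) to the observations with indices outside $S$, and take a union bound over $S$ and the pair of triples.
Except with probability $e^{-m_{k}}$, all the resulting quantities $NH(\hat{Q}\|Q)$ are at most $Cm_{k}$.
On the event of Step 1, this applies to $S=S_{k}$.
For that choice the remaining class is empty, and $NH(\hat{Q}\|Q)$ is the left-hand side of \eqref{eq:entropy}.

(Step 3) We prove the inequality in (iii) for all $k\ge k_{0}$ and all sets $S$ with $|S|\le C_{2}m_{k}/q$.
In Case (I), $\pi_{k+1}-\pi_{k}$ is supported on the first $m_{k+1}$ coordinates.
Apply (F4) in dimension $m_{k+1}$, appending independent standard Gaussian coordinates if $p<m_{k+1}$.
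Its hypothesis holds because $\sqrt{m_{k+1}}\ge L$, and
\begin{equation*}
\sqrt{|S|}\log(2n/|S|)\le\sqrt{C_{2}m_{k}/q}\,L\le C\sqrt{m_{k}}.
\end{equation*}
The inequality thus holds except with probability $e^{-\sqrt{m_{k}}/C}$.
In Case (II), $\E\exp(\ip{Z}{u}^{2}/C)\le2$ for every unit vector $u$.
Hence $\Pr(\sum_{i\in S}\ip{Z_{i}}{u}^{2}>C(|S|+x))\le e^{-x}$ for each fixed $S$.
A union bound over $S$ and the at most $e^{3m_{k}}$ values of $\pi_{k+1}-\pi_{k}$ gives the inequality except with probability $e^{-m_{k}}$.

The exceptional probabilities add up to at most $\sum_{k\ge k_{0}}(4e^{-m_{k}/q}+e^{-\sqrt{m_{k}}/C})$.
This is at most $\delta$ for large $C_{0}$, since $m_{k_{0}}\ge q^{60}$ and $q\ge C_{0}\log(e/\delta)$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Adamczak et~al.(2010)]{alpt10}
Adamczak, R., Litvak, A.~E., Pajor, A., and Tomczak-Jaegermann, N. (2010).
Quantitative estimates of the convergence of the empirical covariance matrix in log-concave ensembles.
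\emph{J. Amer. Math. Soc.}, 23:535--561.

\bibitem[Adamczak and Wolff(2015)]{aw15}
Adamczak, R. and Wolff, P. (2015).
Concentration inequalities for non-Lipschitz functions with bounded derivatives of higher order.
\emph{Probab. Theory Related Fields}, 162:531--586.

\bibitem[Ajtai et~al.(1984)]{akt84}
Ajtai, M., Koml\'{o}s, J., and Tusn\'{a}dy, G. (1984).
On optimal matchings.
\emph{Combinatorica}, 4:259--264.

\bibitem[Audibert and Bousquet(2007)]{ab07}
Audibert, J.-Y. and Bousquet, O. (2007).
Combining PAC-Bayesian and generic chaining bounds.
\emph{J. Mach. Learn. Res.}, 8:863--889.

\bibitem[Bartl and Mendelson(2025a)]{bm25a}
Bartl, D. and Mendelson, S. (2025a).
Structure preservation via the Wasserstein distance.
\emph{J. Funct. Anal.}, 288. arXiv:2209.07058.

\bibitem[Bartl and Mendelson(2025b)]{bm25b}
Bartl, D. and Mendelson, S. (2025b).
Empirical approximation of the Gaussian distribution in $\R^{d}$.
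\emph{Adv. Math.}, 460.

\bibitem[Bartl and Mendelson(2026)]{bm26}
Bartl, D. and Mendelson, S. (2026).
On the structure of marginals in high dimensions. Preprint.

\bibitem[Bobkov(1999)]{bob99}
Bobkov, S.~G. (1999).
Isoperimetric and analytic inequalities for log-concave probability measures.
\emph{Ann. Probab.}, 27:1903--1921.

\bibitem[Bobkov et~al.(2001)]{bgl01}
Bobkov, S.~G., Gentil, I., and Ledoux, M. (2001).
Hypercontractivity of Hamilton--Jacobi equations.
\emph{J. Math. Pures Appl.}, 80:669--696.

\bibitem[Bobkov and Ledoux(2019)]{bl19}
Bobkov, S.~G. and Ledoux, M. (2019).
One-dimensional empirical measures, order statistics, and Kantorovich transport distances.
\emph{Mem. Amer. Math. Soc.}, 261(1259).

\bibitem[Boedihardjo(2024a)]{boe24a}
Boedihardjo, M.~T. (2024a).
Sharp bounds for max-sliced Wasserstein distances. arXiv:2403.00666.

\bibitem[Boedihardjo(2024b)]{boe24b}
Boedihardjo, M.~T. (2024b).
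Max-sliced 2-Wasserstein distance. arXiv:2403.02142.

\bibitem[Borell(1974)]{bor74}
Borell, C. (1974).
Convex measures on locally convex spaces.
\emph{Ark. Mat.}, 12:239--252.

\bibitem[Cover and Thomas(2006)]{ct06}
Cover, T.~M. and Thomas, J.~A. (2006).
\emph{Elements of Information Theory}. Wiley, second edition.

\bibitem[Frieze and Kannan(1999)]{fk99}
Frieze, A. and Kannan, R. (1999).
Quick approximation to matrices and applications.
\emph{Combinatorica}, 19:175--220.

\bibitem[Gr{\o}nlund et~al.(2020)]{gkl20}
Gr{\o}nlund, A., Kamma, L., and Larsen, K.~G. (2020).
Near-tight margin-based generalization bounds for support vector machines.
In \emph{International Conference on Machine Learning}.

\bibitem[Han et~al.(2024)]{hrw24}
Han, R., Rush, C., and Wiesel, J. (2024).
Max-sliced Wasserstein concentration and uniform ratio bounds of empirical measures on RKHS. arXiv:2405.13153.

\bibitem[Klartag(2023)]{kla23}
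Klartag, B. (2023).
Logarithmic bounds for isoperimetry and slices of convex sets.
\emph{Ars Inveniendi Analytica}, Paper No.~4.

\bibitem[Koltchinskii and Lounici(2017)]{kl17}
Koltchinskii, V. and Lounici, K. (2017).
Concentration inequalities and moment bounds for sample covariance operators.
\emph{Bernoulli}, 23:110--133.

\bibitem[Liu and Li(2022)]{ll22}
Liu, A. and Li, J. (2022).
Clustering mixtures with almost optimal separation in polynomial time.
In \emph{ACM Symposium on Theory of Computing}.

\bibitem[Lov\'{a}sz and Vempala(2007)]{lv07}
Lov\'{a}sz, L. and Vempala, S. (2007).
The geometry of logconcave functions and sampling algorithms.
\emph{Random Structures Algorithms}, 30:307--358.

\bibitem[Milman(2009)]{mil09}
Milman, E. (2009).
On the role of convexity in isoperimetry, spectral gap and concentration.
\emph{Invent. Math.}, 177:1--43.

\bibitem[Montanari and Zhou(2022)]{mz22}
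Montanari, A. and Zhou, K. (2022).
Overparametrized linear dimensionality reductions: From projection pursuit to two-layer neural networks. Preprint.

\bibitem[Nakakita(2024)]{nak24}
Nakakita, S. (2024).
Dimension-free uniform concentration bound for logistic regression. arXiv:2405.18055.

\bibitem[Nakakita(2025)]{nak25}
Nakakita, S. (2025).
Improved generalization bounds for binary linear classification via isoperimetry. arXiv:2505.16713.

\bibitem[Nietert et~al.(2022)]{nietert22}
Nietert, S., Sadhu, R., Goldfeld, Z., and Kato, K. (2022).
Statistical, robustness, and computational guarantees for sliced Wasserstein distances. arXiv:2210.09160.

\bibitem[Niles-Weed and Rigollet(2022)]{nwr22}
Niles-Weed, J. and Rigollet, P. (2022).
Estimation of Wasserstein distances in the spiked transport model.
\emph{Bernoulli}, 28:2663--2688.

\bibitem[Otto and Villani(2000)]{ov00}
Otto, F. and Villani, C. (2000).
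Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality.
\emph{J. Funct. Anal.}, 173:361--400.

\bibitem[Srebro et~al.(2010)]{sst10}
Srebro, N., Sridharan, K., and Tewari, A. (2010).
Smoothness, low noise and fast rates.
In \emph{Advances in Neural Information Processing Systems}.

\bibitem[Talagrand(1996)]{tal96}
Talagrand, M. (1996).
Transportation cost for Gaussian and other product measures.
\emph{Geom. Funct. Anal.}, 6:587--600.

\bibitem[Talagrand(2014)]{tal14}
Talagrand, M. (2014).
\emph{Upper and Lower Bounds for Stochastic Processes}. Springer.

\bibitem[Zhivotovskiy(2024)]{zhi24}
Zhivotovskiy, N. (2024).
Dimension-free bounds for sums of independent matrices and simple tensors via the variational principle.
\emph{Electron. J. Probab.}, 29.

\bibitem[Zhou et~al.(2022)]{zhou22}
Zhou, L., Koehler, F., Sur, P., Sutherland, D.~J., and Srebro, N. (2022).
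A non-asymptotic Moreau envelope theory for high-dimensional generalized linear models.
In \emph{Advances in Neural Information Processing Systems}.

\bibitem[Zhou et~al.(2023)]{zhou23}
Zhou, L., Dai, Z., Koehler, F., and Srebro, N. (2023).
Uniform convergence with square-root Lipschitz loss.
In \emph{Advances in Neural Information Processing Systems}.

\end{thebibliography}

\end{document}
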